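# CONFIDENCE BALLS AROUND ARBITRARY ESTIMATORS UNDER NONNORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

A vector in $\mathbb R^n$ is observed once, with i.i.d. errors of known law. We ask for which laws every estimator, computed from all of the data, is the center of an honest confidence ball whose radius is asymptotically its actual loss. For the normalized $\ell_p$-norm, and errors with a positive density and a finite $p$th moment, the answer is decided by the real zeros of the characteristic function. If $p$ is an even integer, it is necessary and sufficient that every zero has order at least $p$; for any other $p\ge1$, that there are no zeros. For these errors the zeros are irrelevant when the parameter has bounded coordinates, and they never prevent the radius from being small when the loss is small. For normal, Laplace, gamma and logistic errors, and Student errors with more than four degrees of freedom, the Euclidean radius can be kept below $1+\eta$ times the loss plus a term of the optimal order $n^{-1/4}$. The radii are obtained from the minimax theorem and are not explicit.

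**1. Introduction.** Consider a single observation $X=\theta+\varepsilon$ in $\mathbb R^n$. The coordinates of $\varepsilon$ are i.i.d. with a known law $F$, which has Lebesgue density $f$ and characteristic function $\varphi$. The parameter ranges over a set $\Theta$, equal to $\mathbb R^n$ unless stated otherwise. For $1\le p<\infty$ let $\|x\|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$. An estimator is any measurable map $T:\mathbb R^n\to\mathbb R^n$, and its loss is $L=\|T(X)-\theta\|_p$. We call a statistic $R=R(X)$ a *$(K,\rho)$-radius* for $T$ at level $1-\alpha$ if

$$(1.1)\qquad \inf_{\theta\in\Theta}\mathrm P_\theta(L\le R\le KL+\rho)\ge1-\alpha .$$

The first inequality makes the ball of radius $R$ around $T$ honest, and the second makes it inherit the adaptation properties of $T$. We say that $F$ *admits sharp radii* if, for all $\alpha,\eta>0$ and all $n\ge n_0(\alpha,\eta)$, every estimator has a $(1+\eta,\eta)$-radius.

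For normal errors and $p=2$, honest balls were studied by Li [15], Beran and Dümbgen [7] and Baraud [3]. Their radius cannot be of smaller order than $n^{-1/4}$. Robins and van der Vaart [20] obtain the order $L+n^{-1/4}$ around any center that is independent of the data used for the radius. They create the independence by adding and subtracting artificial noise.

In their Section 3.2 they go on to nonnormal errors, and show that a fourth moment suffices once an independent center is given. However, by Bernstein's characterization of the normal law, adding and subtracting noise then no longer gives independent vectors. This raises the question of which error laws allow a free choice of center when there is only one data set. Our answers are as follows. In (i)–(iii) the density is positive almost everywhere and $\mathrm E|\varepsilon_1|^p<\infty$.

(i) The law $F$ admits sharp radii if and only if

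$$(Z_p)\qquad\begin{cases}\varphi'=\dots=\varphi^{(p-1)}=0\text{ at every real zero of }\varphi,& p\text{ an even integer},\\ \varphi\text{ has no real zeros},&\text{otherwise.}\end{cases}$$

Thus for the Euclidean norm the only obstruction is a simple zero.

(ii) If $\Theta=J^n$ for a fixed compact interval $J$, then $F$ admits sharp radii whatever the zeros.

(iii) Whatever the zeros, for all $\alpha,\rho>0$ there is a $K$ such that, for large $n$, every estimator has a $(K,\rho)$-radius on $\mathbb R^n$.

(iv) Let $p=2$. Every estimator has a $(1+\eta,Cn^{-1/4})$-radius if the errors are normal, Laplace, gamma, logistic, or Student with more than four degrees of freedom. It has a $(C,Cn^{-1/4})$-radius if $-(\log f)''$ is continuous and bounded away from zero and infinity. The constant $C$ depends only on $F$, $\alpha$ and $\eta$, and the order $n^{-1/4}$ is optimal.

Positivity of the density cannot be dropped from (i) or (iii). For errors that are uniform on a bounded set, $\rho$ cannot be made small for any $K$, although $\varphi$ may be free of zeros.

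EXAMPLE 1.1 (Normal plus uniform errors). Let $\varepsilon_1$ be a standard normal variable plus the average of $m\ge1$ uniform variables on $[-1/2,1/2]$, all independent. Its density is smooth, and $-(\log f)''$ lies in $[3/4,1]$, being 1 minus the conditional variance of the average given $\varepsilon_1$. All zeros of $\varphi$ have order $m$. For $m=1$ sharp radii exist in no $\ell_p$-norm. For $m=2$ they exist in the Euclidean norm and in no other. Table 1 compares these laws with some others.

Table 1. *Radii available for every estimator when $\Theta=\mathbb R^n$*

| Error law | Sharp radii in $\ell_p$ | $(K,\rho)$ obtained for $p=2$ |
|---|---|---|
| Normal, Laplace, logistic | every $p$ | $(1+\eta,\,Cn^{-1/4})$ |
| Student, $d>4$ degrees of freedom | every $p<d$ | $(1+\eta,\,Cn^{-1/4})$ |
| Example 1.1 | exactly the even $p\le m$ | $(C,\,Cn^{-1/4})$ |
| Uniform on a bounded set | no $p$ | small $\rho$ is impossible |

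The classical way to assess an estimator on its own data is Stein's identity [22]. Bellec and Zhang [6] bound the error of the resulting estimate in terms of the derivative of $T$. Averkamp and Houdré [1] extend the identity to infinitely divisible errors, Raphan and Simoncelli [19] express it for additive noise through $\varphi'/\varphi$, and Fathi, Goldstein, Reinert and Saumard [9] study Stein's risk estimate under departures from normality. These results give unbiasedness, or accuracy under conditions on $T$. Randomization methods [14, 17] allow a general $T$, but assess it at perturbed data. In (1.1) the estimator is unrestricted and is evaluated at $X$ itself.

Our method is to show that, under every prior, the posterior distribution of the loss is concentrated. A connection of this type between estimability and posterior variance is used in learning theory by Gastpar, Nachum, Shafer and Weinberger [10]. Decorrelation and overlap concentration for posterior distributions were proved by Montanari [16], Barbier [4] and Barbier and Panchenko [5], after adding side information and averaging over its strength. Chen and Issa [8] prove concentration in a class of Gaussian models, at points where the free energy is differentiable.

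We need a statement for all priors in the given experiment. It comes from the fact that one altered coordinate cannot be noticed among $n$, an idea also used in sample amplification [2]. This forces posterior means to be stable, so that Stein's identity can be applied to them instead of to $T$.

Section 2 gives the general construction. In Section 3 we treat positive densities, and in Section 4 rates for the Euclidean norm. Section 5 contains the lower bounds.

**2. Construction of confidence balls.** In Sections 2–4 a *prior* is a finitely supported probability measure on $\Theta$. The symbols $\mathrm P$ and $\mathrm E$ refer to the experiment in which $\theta$ is drawn from the prior, independently of $\varepsilon$. Let $\pi_x$ be the posterior given $X=x$, defined to be the prior where the marginal density vanishes.

Let $\theta'$ be a draw from $\pi_X$, conditionally independent of $\theta$, and put $\varepsilon'=X-\theta'$ and $L'=\|T(X)-\theta'\|_p$. The triples $(X,\theta,\theta')$ and $(X,\theta',\theta)$ have the same law. In particular, $\varepsilon'$ is an i.i.d. sample from $F$ under every prior.

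PROPOSITION 2.1. *Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing, with $\inf_l(\omega(l)-l)>0$. If $\mathrm P(L'>\omega(L))\le\alpha/4$ for every prior, then there is a statistic $R$ with*

$$\inf_{\theta\in\Theta}\mathrm P_\theta\bigl(L\le R\le\omega\circ\omega\circ\omega(L)\bigr)\ge1-\alpha .$$

PROOF. Put $r_0=0$, $r_{j+1}=\omega(r_j)$ and $N=\min\{j:L\le r_j\}$, and define $N'$ from $L'$ in the same way. By the assumption and symmetry, $\mathrm P(|N-N'|\ge2)\le\alpha/2$.

Let $\mathcal D$ be the set of sequences $\phi=(\phi_j)_{j\in\mathbb Z}$ in $L_\infty(\mathbb R^n)$ with $1\ge\phi_j\ge\phi_{j+1}\ge0$. It is convex, and compact in the product of the weak* topologies. The risk

$$\mathcal R_\theta(\phi)=\sum_{j\ge0}\mathrm E_\theta\, 1_{N=j}\bigl(1-\phi_{j-1}(X)+\phi_{j+2}(X)\bigr)$$

is affine and continuous on $\mathcal D$, because the series converges uniformly. For a given prior, the choice $\phi_j(x)=\mathrm P(N'\ge j\mid X=x)$ has Bayes risk $\mathrm P(|N-N'|\ge2)\le\alpha/2$.

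By the minimax theorem for a finite parameter set, any finitely many of the closed sets $\{\phi:\mathcal R_\theta(\phi)\le\alpha/2\}$ have a common point. By compactness all of them have a common point $\phi$.

Let $\hat N=\sup\{j:\phi_j(X)\ge1/2\}$. If $|\hat N-N|\ge2$, then $1-\phi_{N-1}(X)+\phi_{N+2}(X)\ge1/2$. Hence $|\hat N-N|\le1$ with $\mathrm P_\theta$-probability at least $1-\alpha$. Put $R=r_{\hat N+1}$ if $-1\le\hat N<\infty$, and $R=0$ otherwise. On the preceding event $r_N\le R\le r_{N+2}$, and we always have $L\le r_N\le\omega(L)$. □

To verify the condition we shift one coordinate of the data. With $e_i$ the $i$th unit vector, write

$$\Delta_{i,z}g=g(\theta,X+ze_i)-g(\theta,X).$$

For a finite signed measure $\lambda$ with $F*|\lambda|\ll F$, let $D\lambda=d(F*\lambda)/dF$ and $D_0\lambda=D\lambda-\lambda(\mathbb R)$. The function $D_0\lambda$ has mean zero under $F$. Conditioning on $\theta$ and the other errors shows that, for bounded measurable $g$,

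$$(2.1)\qquad \int \mathrm E\,\Delta_{i,z}g\;d\lambda(z)=\mathrm E\,D_0\lambda(\varepsilon_i)\,g(\theta,X).$$

LEMMA 2.1. *Let $\nu$ be a finite measure with $F*\nu\ll F$. Let $G$ map $\Theta$ into the unit ball of a Euclidean space, and put $\bar G(x)=\int G\,d\pi_x$. Then, for every prior,*

$$\sum_{i=1}^n\int \mathrm E|\Delta_{i,z}\bar G|^2\,d\nu(z)\le2\,\mathrm E\Bigl|\sum_{i=1}^nD_0\nu(\varepsilon_i)\Bigr| .$$

*The right side is $o(n)$, and is at most $2(n\operatorname{var}D\nu(\varepsilon_1))^{1/2}$.*

PROOF. Take $g(\theta,x)=|\bar G(x)-G(\theta)|^2$. Because $\bar G(X+ze_i)$ is a function of $X$, Pythagoras' rule gives $\mathrm E\Delta_{i,z}g=\mathrm E|\Delta_{i,z}\bar G|^2$. By (2.1) the left side therefore equals $\mathrm E\,Sg$, where $S=\sum_iD_0\nu(\varepsilon_i)$. Since $0\le g\le4$ and $\mathrm ES=0$, this is at most $4\mathrm ES_+=2\mathrm E|S|$. The final assertions follow from the law of large numbers in $L_1$ and the Cauchy–Schwarz inequality. □

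**3. Errors with a positive density.** In this section $f$ is positive almost everywhere, and we choose a version with $0<f<\infty$ everywhere. Then $F*\nu\ll F$ for every finite measure $\nu$. The parameter set is $J^n$, where $J$ is $\mathbb R$ or a compact interval.

3.1. *Approximate Stein identities.* Call a real function $h\in L_1(F)$ a *Stein function on $J$* if for every $\eta>0$ there is a measurable kernel $k$, with $|k(x,z)|\le\bar k(z)$ for some integrable $\bar k$, such that

$$(3.1)\qquad\Bigl|\mathrm E\,h(\varepsilon_1)g(\vartheta+\varepsilon_1)-\int \mathrm E\,k(\vartheta+\varepsilon_1,z)\,g(\vartheta+\varepsilon_1+z)\,dz\Bigr|\le\eta\sup|g|$$

for all $\vartheta\in J$ and all bounded measurable $g:\mathbb R\to\mathbb C$.

Part (i) of the next lemma is a case of the Beurling–Pollard extension [18] of Wiener's Tauberian theorem. We include a short proof.

LEMMA 3.1. (i) *Suppose that $\mathrm E|\varepsilon_1|$ and $\mathrm E(1+|\varepsilon_1|)|h(\varepsilon_1)|$ are finite, and that $\mathrm E\,h(\varepsilon_1)e^{\mathrm it\varepsilon_1}=0$ at every real zero $t$ of $\varphi$. Then $h$ is a Stein function on $\mathbb R$.*

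(ii) *On a compact interval every $h\in L_1(F)$ is a Stein function.*

PROOF. (i) It suffices to approximate $v=hf$ in $L_1(\mathbb R)$ by functions $f*k$ with $k\in L_1(\mathbb R)$. By convolving $v$ with a suitable approximate identity, we may assume that its Fourier transform $\hat v$ is continuously differentiable, has compact support, and vanishes at the zeros of $\varphi$. By the Cauchy–Schwarz inequality and Plancherel's theorem, a compactly supported Lipschitz function $u$ is the transform of a function whose $L_1$-norm is at most a multiple of $\|u\|_{L_2}+\|u'\|_{L_2}$.

Let $u_\delta(t)$ be the point nearest to $\hat v(t)$ in the complex disc of radius $\delta$ around zero. Then $|u_\delta|\le\delta\wedge|\hat v|$ and $|u_\delta'|\le|\hat v'|\min(1,\delta/|\hat v|)$ almost everywhere. Because $\hat v'=0$ almost everywhere on $\{\hat v=0\}$, both $u_\delta$ and $u'_\delta$ tend to zero in $L_2$ as $\delta\downarrow0$.

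The function $\hat v-u_\delta$ is supported in the compact set $\{|\hat v|\ge\delta\}$, where $\varphi$ does not vanish. Hence $(\hat v-u_\delta)/\varphi$, extended by zero, is Lipschitz with compact support, and is the transform of some $k\in L_1$. The transform of $v-f*k$ is $u_\delta$, so its $L_1$-norm tends to zero.

(ii) The map $\vartheta\mapsto(hf)(\cdot-\vartheta)$ is continuous from $J$ to $L_1(\mathbb R)$. Using a partition of unity, approximate it uniformly by a finite sum $\sum_ja_j(\vartheta)v_j$, with $a_j\in C(J)$ and $v_j$ bounded and compactly supported.

The functions $\vartheta\mapsto\mathrm Eb(\vartheta+\varepsilon_1)$, for bounded and compactly supported $b$, are dense in $C(J)$. Indeed, a signed measure $\lambda$ on $J$ that annihilates them satisfies $\lambda*f=0$. Its Fourier transform is entire and vanishes near zero, whence $\lambda=0$. Approximate each $a_j$ in this way, by means of a function $b_j$, and take $k(x,z)=\sum_jb_j(x)v_j(x+z)$. This kernel is bounded and compactly supported, and satisfies (3.1). □

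LEMMA 3.2. *If $h$ is a Stein function on $J$, then*

$$\mathrm E\Bigl|\frac1n\sum_{i=1}^na_i(X)\bigl(h(\varepsilon_i)-h(\varepsilon_i')\bigr)\Bigr|\to0,$$

*uniformly in priors on $J^n$ and measurable $a_i:\mathbb R^n\to[-1,1]$.*

PROOF. Let $G$ be a complex function of $\theta$ with $|G|\le1$, and put $c_i=\mathrm E\bigl(h(\varepsilon_i)(G(\theta)-\bar G(X))\mid X\bigr)$. We first show that, uniformly in $G$ and the prior,

$$(3.2)\qquad \frac1n\sum_{i=1}^n\mathrm E|c_i|\to0 .$$

Choose $b_i$ of modulus 1 with $b_i(X)c_i=|c_i|$. Apply (3.1) to $b_i(x)(G(\theta)-\bar G(x))$ as a function of $x_i$, given $\theta$ and the other errors. This yields

$$\mathrm E|c_i|\le2\eta+\Bigl|\int\mathrm E\,k(X_i,z)\,b_i(X+ze_i)\bigl(G(\theta)-\bar G(X+ze_i)\bigr)dz\Bigr| .$$

By conditioning on $X$ we may replace $G(\theta)$ by $\bar G(X)$. Thus $\mathrm E|c_i|\le2\eta+\int\mathrm E|\Delta_{i,z}\bar G|\,\bar k(z)\,dz$. The average over $i$ of the integral tends to zero, by the Cauchy–Schwarz inequality and Lemma 2.1 with $d\nu=\bar k\,dz$. This proves (3.2).

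For real $q\in L_1(F)$ put

$$W(q)=\frac1n\sum_ia_i(X)\bigl(q(\varepsilon_i)-\mathrm E(q(\varepsilon_i)\mid X)\bigr).$$

It suffices to show that $\mathrm E|W(h)|\to0$. Let $q$ be a real trigonometric polynomial, with arbitrary frequencies. Since $e^{\mathrm is\varepsilon_j}=e^{\mathrm isX_j}e^{-\mathrm is\theta_j}$, we can apply (3.2) with $G=e^{-\mathrm is\theta_j}$ to obtain

$$|\mathrm E\,W(h)W(q)|\le\frac1{n^2}\sum_{i,j}\mathrm E\bigl|\operatorname{cov}(h(\varepsilon_i),q(\varepsilon_j)\mid X)\bigr|\to0 .$$

For any $v\in L_1(F)$, the variable $|W(v)|$ is bounded by the sum of $n^{-1}\sum_i|v(\varepsilon_i)|$ and its conditional mean. This bound converges in $L_1$ to $2\|v\|_{L_1(F)}$, uniformly in the prior, and is uniformly bounded if $v=q$. Writing $W(q)^2=W(q)W(h)+W(q)W(q-h)$, we conclude that

$$\limsup_n\mathrm EW(q)^2\le4\|q\|_{L_1(F)}\|q-h\|_{L_1(F)},$$

with the same uniformity. Also $\mathrm E|W(h)-W(q)|\le2\|q-h\|_{L_1(F)}$. The lemma follows because trigonometric polynomials are dense in $L_1(F)$. □

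3.2. *Sharp radii.* Assume that $\mu^p=\mathrm E|\varepsilon_1|^p<\infty$, and define

$$H_t(u)=\mathrm E\,|u+\varepsilon_1|^pe^{\mathrm it\varepsilon_1}.$$

The even integers are exceptional for the same reason as in the equimeasurability theorem of Plotkin and Rudin; see [21].

LEMMA 3.3. *Condition $(Z_p)$ holds if and only if $H_t$ is constant for every real zero $t$ of $\varphi$.*

PROOF. For even $p$ this follows from the binomial formula. For other $p$ we show that $H_t$ is never constant.

Let $\chi$ be the $m$th difference, with step 1, of $x\mapsto|x|^p$, where $m>p+1$. It is bounded and integrable. Away from the origin the distributional Fourier transform of $|x|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|s|^{-p-1}$; see [11]. Hence $\hat\chi(s)\ne0$ for $s\notin2\pi\mathbb Z$.

If $H_t$ were constant, then $\mathrm E\chi(u+\varepsilon_1)e^{\mathrm it\varepsilon_1}=0$ for all $u$, so that $\hat\chi(s)\varphi(t-s)=0$ for all $s$. By continuity $\varphi$ would vanish identically, which is impossible. □

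THEOREM 3.1. *Let $F$ have a positive density and a finite $p$th moment. On $\mathbb R^n$ it admits sharp radii if and only if $(Z_p)$ holds. On $J^n$, for a compact interval $J$, it always admits sharp radii.*

PROOF. Necessity is proved in Theorem 5.1. For sufficiency let $h_u(x)=|u+x|^p-|x|^p$, which is $O((1+|x|)^{p-1})$ for fixed $u$. By Lemmas 3.1 and 3.3, in both cases every $h_u$ is a Stein function. In view of Proposition 2.1 it suffices to show that, for every $\eta>0$,

$$(3.3)\qquad \mathrm P\bigl(L'>(1+\eta)L+\eta\bigr)\to0 .$$

This and all limits below are uniform in the prior and the estimator.

Put $u=T(X)-X$, so that $L=\|u+\varepsilon\|_p$ and $L'=\|u+\varepsilon'\|_p$. Both $\|\varepsilon\|_p$ and $\|\varepsilon'\|_p$ tend in probability to $\mu$. For a sufficiently large constant $A$, the triangle inequality therefore gives (3.3) on the event $\|u\|_p>A$.

On the event $\|u\|_p\le A$ let $I=\{i:|u_i|\le B\}$. Its complement has at most $n(A/B)^p$ elements, so that

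$$\|\varepsilon1_{I^c}\|_p^p\le A^pB^{-p/2}+\frac1n\sum_i|\varepsilon_i|^p1_{|\varepsilon_i|>\sqrt B}.$$

For large $B$ this is at most $(\eta/4)^p$ with probability tending to 1, and the same is true for $\varepsilon'$. Next,

$$\|u+\varepsilon1_I\|_p^p-\|u+\varepsilon'1_I\|_p^p=\frac1n\sum_{i\in I}\bigl(h_{u_i}(\varepsilon_i)-h_{u_i}(\varepsilon_i')\bigr)+\bigl(\|\varepsilon1_I\|_p^p-\|\varepsilon'1_I\|_p^p\bigr).$$

The second term is at most $(\eta/4)^p+o_P(1)$ in absolute value. In the first term, round the $u_i$ to a finite grid of mesh $\delta$ in $[-B,B]$. This changes it by at most $2p\delta\,\mathrm E(B+|\varepsilon_1|)^{p-1}$ in mean. After rounding, Lemma 3.2 applies at each grid point, with indicator functions for the $a_i$. As $\delta$ is arbitrary, the first term is $o_P(1)$.

Since $|x-y|\le|x^p-y^p|^{1/p}$ for $x,y\ge0$, it follows that $|L-L'|\le3\eta/4+o_P(1)$ on this event. This proves (3.3). □

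3.3. *Shrinking radii.* If $(Z_p)$ fails, there are too few Stein functions to determine the loss. There are still enough to separate points, and this allows us to recognize that the loss is small.

THEOREM 3.2. *Let $F$ have a positive density and a finite $p$th moment. For all $\alpha,\rho>0$ there exist $K$ and $n_0$ such that for $n\ge n_0$ every estimator has a $(K,\rho)$-radius on $\mathbb R^n$.*

PROOF. We claim that for all $\eta,\gamma>0$ there is a $\delta>0$ such that, for all large $n$, all priors and all estimators,

$$(3.4)\qquad\mathrm P(L\le\delta,\ L'>\eta)\le\gamma .$$

If not, then along a subsequence there are priors, estimators and $\delta_n\to0$ for which $A_n=\{L\le\delta_n,L'>\eta\}$ has probability at least $\gamma$. Let $\Gamma_n$ be the conditional law, given $A_n$, of $(\varepsilon_i,\varepsilon'_i)$ at an independent, uniformly chosen index $i$.

By the law of large numbers in $L_1$, the integral of any $h\in L_1(F)$ under either marginal of $\Gamma_n$ tends to $\int h\,dF$. Hence a further subsequence converges weakly to a law $\Gamma$ with both marginals $F$. On $A_n$ we have $\|\varepsilon-\varepsilon'\|_p\ge\eta-\delta_n$, so that $\int|x-y|^pd\Gamma\ge\eta^p$ by uniform integrability.

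Let $h$ be a Stein function on $\mathbb R$ and let $a(x)$ be $\cos sx$ or $\sin sx$. Apply Lemma 3.2 with $a_i=a(X_i-T_i)$. On $A_n$ we have $n^{-1}\sum_i|a_i-a(\varepsilon_i)|\le|s|\delta_n$, so that, by truncation of $h$, the $a_i$ may be replaced by $a(\varepsilon_i)$. Approximating $h$ in $L_1(F)$ by bounded continuous functions, we obtain in the limit

$$\int a(x)\bigl(h(x)-h(y)\bigr)\,d\Gamma(x,y)=0 .$$

Thus, under $\Gamma$, the conditional mean of $h(y)$ given $x$ is $h(x)$. These two variables have the same law, so Jensen's inequality for the strictly convex function $t\mapsto\sqrt{1+t^2}$ shows that $h(x)=h(y)$ almost surely.

For every bounded interval $I$ the function $h=(f*1_I)/f$ is a Stein function. Consequently, for $\Gamma$-almost every $(x,y)$,

$$F(x-I)/f(x)=F(y-I)/f(y)$$

for all intervals $I$ with rational endpoints. Letting $I\uparrow\mathbb R$ gives $f(x)=f(y)$. Then $F$ is invariant under translation by $x-y$, and so $x=y$. This contradiction proves (3.4).

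Now choose $\rho=\delta_3>\delta_2>\delta_1>\delta_0>0$ such that $\mathrm P(L\le\delta_j,L'>\delta_{j+1})\le\alpha/16$ for $j=0,1,2$ and large $n$. For $l\le\delta_2$ put $\omega(l)=\delta_{j+1}$, where $j$ is the smallest index with $l\le\delta_j$. For $l>\delta_2$ put $\omega(l)=l+2\mu+\rho$.

Since $\mathrm P(L'>L+2\mu+\rho)\to0$, Proposition 2.1 applies. The threefold composition of $\omega$ is at most $\rho$ on $[0,\delta_0]$, and at most $l+3(2\mu+\rho)\le Kl$ for $l>\delta_0$ and a suitable $K$. □

**4. Rates for the Euclidean norm.** In this section $p=2$, $\Theta=\mathbb R^n$ and $\mathrm E\varepsilon_1^4<\infty$. The density need not be positive. We assume a quantitative Stein identity for a function $\psi$ whose difference quotients lie in an interval $[a,b]\subset(0,\infty)$.

Specifically, suppose that there are finite measures $\nu_m$ with $F*\nu_m\ll F$, functions $w_m\in L_2(\nu_m)$ and a constant $C_0$ such that, as $m\to\infty$,

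$$(4.1)\qquad\begin{gathered}D_0(w_m\nu_m)\to\psi\ \text{ in }L_1(F),\qquad \operatorname{var}D\nu_m(\varepsilon_1)\le C_0,\\ \mathrm E\bigl(D(w_m^2\nu_m)(\varepsilon_1)-C_0\bigr)_+\to0 .\end{gathered}$$

Examples follow the proof. The symbol $\lesssim$ denotes inequality up to a constant that depends only on $F$, $\psi$ and $C_0$.

THEOREM 4.1. *Assume* (4.1) *and a finite fourth moment. For every $\alpha>0$ there is a $C$ such that, for every $n$, every estimator has a $(C,Cn^{-1/4})$-radius. If $a=b$, then for all $\alpha,\eta>0$ there is a $C$ such that, for every $n$, every estimator has a $(1+\eta,Cn^{-1/4})$-radius.*

Let $\theta^1=\theta,\theta^2=\theta',\theta^3,\dots$ be conditionally independent draws from $\pi_X$. Put $\varepsilon^j=X-\theta^j$ and $Q_{jk}=|\theta^j-\theta^k|^2$, where $|\cdot|$ is the unnormalized Euclidean norm.

LEMMA 4.1. *For every prior and every $r\ge\sqrt n$,*

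$$\mathrm E\,\frac{Q_{12}+r}{Q_{23}+r}-\frac ba\lesssim\Bigl(\frac{\sqrt n}r\Bigr)^{1/2}.$$

PROOF. The kernel $\kappa(s,t)=r/(r+|s-t|^2)$ is a mixture of Gaussian kernels, and hence positive definite. Thus there are unit vectors $G(t)$, for $t$ in the support of the prior, with $\langle G(s),G(t)\rangle=\kappa(s,t)$. Write $\kappa_{jk}=\kappa(\theta^j,\theta^k)$, and set

$$U=\mathrm E\,\kappa_{23}Q_{12},\qquad V=\mathrm E\,\kappa_{12}Q_{12}\le r .$$

Define the bounded functions

$$g(\theta,x)=\bar G(x)-G(\theta),\qquad h_i(\theta,x)=\int(t_i-\theta_i)G(t)\,d\pi_x(t).$$

Omitted arguments are $(\theta,X)$. By exchangeability,

$$(4.2)\qquad\sum_i\mathrm E|h_i|^2=\mathrm E\,\kappa_{23}\langle\theta^2-\theta^1,\theta^3-\theta^1\rangle\le U .$$

We bound from both sides the quantity

$$S=\sum_i\mathrm E\,\psi(\varepsilon_i)\langle g,h_i\rangle=\mathrm E\,(\kappa_{23}-\kappa_{12})\sum_i\psi(\varepsilon^1_i)(\varepsilon_i^1-\varepsilon_i^2).$$

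Let $\Psi$ be a primitive of $\psi$. Then $\psi(x)(x-y)-\Psi(x)+\Psi(y)$ lies between $a(x-y)^2/2$ and $b(x-y)^2/2$. Each of $\varepsilon^1$ and $\varepsilon^2$ is an i.i.d. sample from $F$, and $\Psi$ grows quadratically, so that $\mathrm E|\sum_i(\Psi(\varepsilon_i^1)-\Psi(\varepsilon_i^2))|\lesssim\sqrt n$. Therefore

$$(4.3)\qquad aU-bV-2S\lesssim\sqrt n .$$

For the upper bound, let $h_{i,z}=h_i(\theta,X+ze_i)$. We have

$$\Delta_{i,z}\langle g,h_i\rangle=\langle\Delta_{i,z}\bar G,h_{i,z}\rangle+\langle g,\Delta_{i,z}h_i\rangle .$$

Here $\Delta_{i,z}h_i$ is a function of $X$ minus $\theta_i\Delta_{i,z}\bar G$. Furthermore, $\mathrm E(g\mid X)=0$ and $\mathrm E(-\theta_ig\mid X)=\mathrm E(h_i\mid X)$. The last term in the display therefore has mean $\mathrm E\langle\Delta_{i,z}\bar G,h_i\rangle$. By (2.1) and the first part of (4.1),

$$S=\lim_{m\to\infty}\sum_i\int w_m(z)\,\mathrm E\langle\Delta_{i,z}\bar G,\,h_{i,z}+h_i\rangle\,d\nu_m(z).$$

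Lemma 2.1 gives $\sum_i\int\mathrm E|\Delta_{i,z}\bar G|^2d\nu_m\lesssim\sqrt n$. With $n$ and the prior fixed, the last part of (4.1) gives $\int w_m^2\,d\nu_m\le C_0+o(1)$ and

$$\int w_m^2(z)\,\mathrm E|h_{i,z}|^2d\nu_m(z)=\mathrm E\,D(w_m^2\nu_m)(\varepsilon_i)|h_i|^2\le C_0\mathrm E|h_i|^2+o(1).$$

By the Cauchy–Schwarz inequality and (4.2), $S\lesssim n^{1/4}\sqrt U$. Together with (4.3) this shows that

$$aU-bV\lesssim n^{1/4}\sqrt U+\sqrt n .$$

Since $V\le r$ and $\sqrt n\le r$, it follows first that $U\lesssim r$, and next that $U-(b/a)V\lesssim n^{1/4}\sqrt r$. Finally, the expectation in the lemma equals $U/r+\mathrm E\kappa_{12}=1+(U-V)/r$, and $V\le r$. □

PROOF OF THEOREM 4.1. Let $d_j=|T(X)-\theta^j|^2$, so that $d_1=nL^2$ and $d_2=nL'^2$.

For the first assertion take $r=\sqrt n$. By exchangeability, except with probability $1/N$ there is a $j\in\{3,\dots,N+1\}$ with $d_j\le d_1$, and hence $Q_{1j}\le4d_1$. By Lemma 4.1 and Markov's inequality, $Q_{12}+r\le M(Q_{1j}+r)$ for all $j$ in this range, except with probability $\lesssim N/M$. Outside these two events

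$$d_2\le2d_1+2Q_{12}\le2d_1+2M(4d_1+\sqrt n).$$

Choose first $N$ and then $M$ large, and apply Proposition 2.1.

Now let $a=b$ and $r=M\sqrt n$. The ratio $Y=(Q_{12}+r)/(Q_{23}+r)$ has the same law as $1/Y$, so that $\mathrm E(Y+1/Y-2)\lesssim M^{-1/2}$. Thus $Y\to1$ in probability as $M\to\infty$, uniformly in $n$ and the prior. Fix $N\ge16$ and put $q=Q_{12}$. With probability tending to 1 as $M\to\infty$,

$$(4.4)\qquad|Q_{jk}-q|\le(q+r)/N,\qquad1\le j<k\le N .$$

In words, the draws nearly form a regular simplex. We show that any point is then almost equidistant from most of them.

Let $c$ be the average of $\theta^1,\dots,\theta^N$, and put $v_j=\theta^j-c$ and $y=T(X)-c$. With $\Pi$ the $N\times N$ centering matrix, the Gram matrix of the $v_j$ is $-\Pi(Q_{jk})\Pi/2=q\Pi/2-\Pi E\Pi/2$, where under (4.4) the entries of $E$ are bounded by $(q+r)/N$. Its operator norm is therefore at most $q+r$, and its diagonal entries are within $2(q+r)/N$ of $q(1-1/N)/2$.

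Since $d_j=|y|^2-2\langle y,v_j\rangle+|v_j|^2$, the average $\bar d$ of $d_1,\dots,d_N$ satisfies

$$\frac1N\sum_j|d_j-\bar d|\le2|y|\sqrt{\frac{q+r}N}+\frac{4(q+r)}N,\qquad\bar d+r\ge|y|^2+\frac{q+r}8 .$$

Hence under (4.4) the average of $|(d_j+r)/(\bar d+r)-1|$ is $\lesssim N^{-1/2}$. By exchangeability, choosing first $N$ and then $M$ large makes $(d_2+r)/(d_1+r)$ arbitrarily close to 1 in probability.

In particular, for any $\eta'>0$ and a suitable $M$ we have $L'\le(1+\eta')(L+\sqrt Mn^{-1/4})$ with probability at least $1-\alpha/4$. Apply Proposition 2.1, with $(1+\eta')^3=1+\eta$. □

EXAMPLE 4.1 (Laplace and gamma errors). Here $a=b=1$, and $\nu$ and $w$ need not depend on $m$.

For $f(x)=e^{-|x|}/2$ take $d\nu=(1+z^2)e^{-|z|}dz$ and $w(z)=\operatorname{sign}(z)/(1+z^2)$. Comparing Fourier transforms gives $D_0(w\nu)(x)=x$. Since $f(x-z)e^{-|z|}/f(x)$ equals $e^{-2d}$, with $d$ the distance from $z$ to the interval between $0$ and $x$, we have $D(w^2\nu)\le\pi$ and $D\nu(x)\lesssim(1+|x|)^3$.

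For the gamma density with shape $s>0$ take $d\nu=s(1+z)^2e^{-z}1_{z>0}\,dz$ and $w(z)=(1+z)^{-2}$. For $x>0$ and $j=0,1,2$,

$$D(w^j\nu)(x)=s\int_0^x(1-z/x)^{s-1}(1+z)^{2-2j}\,dz .$$

For $j=0$ this is at most $x(1+x)^2$. For $j=1$ it equals $x$, so that $\psi(x)=x-s$. For $j=2$ it is bounded, as is seen by splitting the integral at $x/2$.

EXAMPLE 4.2 (Logistic and Student errors). These laws are symmetric and self-decomposable, without normal component [12, 13]. That is, $\log\varphi(t)=\int(\cos tz-1)\ell(z)\,dz$ for an even Lévy density $\ell$ such that $z\ell(z)$ is nonincreasing on $(0,\infty)$. Differentiation and Fourier inversion give

$$(4.5)\qquad xf(x)=\int_0^\infty\bigl(f(x-z)-f(x+z)\bigr)z\ell(z)\,dz,$$

with convergence both pointwise and in $L_1(\mathbb R)$.

Take $d\nu_m=(1\vee|z|^k)\ell(z)1_{|z|>1/m}\,dz$ and $w_m(z)=z/(1\vee|z|^k)$, with $k=3$ in the logistic case and $k=2$ in the Student case. The first part of (4.1) holds with $\psi(x)=x$. Both densities satisfy $f(x+z)+|f''(x+z)|\lesssim f(x)$ for $|z|\le1$. By symmetry, the range $|z|\le1$ therefore contributes uniformly bounded functions to $D_0\nu_m$ and $D(w_m^2\nu_m)$.

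It remains to consider $|z|>1$. In the logistic case $f(x)\asymp e^{-|x|}$ and $\ell(z)=1/(|z|(e^{|z|}-1))$, so the Laplace bounds apply.

In the Student case the integrand of (4.5) is nonnegative for $x>0$. Restricting it to $z\le x$ gives $f(x)\ge\ell(x)(F[0,x]-F[x,2x])$, whence $\ell\lesssim f$ outside $[-1,1]$. Splitting the convolutions at $|z|=|x|/2$ shows that $f*f\lesssim f$ and $f*(z^2f)\lesssim(1+x^2)f$. Thus (4.1) holds if there are more than four degrees of freedom.

EXAMPLE 4.3 (Strongly log-concave errors). Suppose that $-(\log f)''$ is continuous with values in $[a,b]$. Take $\nu_m=m^2(\delta_{1/m}+\delta_{-1/m})/2$ and $w_m(z)=z$. In $L_1(F)$ we have $D_0(w_m\nu_m)\to\psi=-f'/f$ and $D(w_m^2\nu_m)\to1$. Moreover, for some $c$,

$$|D_0\nu_m(x)|\le\sup_{|z|\le1}|f''(x+z)|/f(x)\lesssim e^{c|x|},$$

which is square integrable under $F$. Thus (4.1) holds. This covers Example 1.1, and the normal law with $a=b$.

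**5. Lower bounds.** We first show that $(Z_p)$ is necessary. The offending estimator is smooth and acts on each coordinate separately. The parameters used have coordinates that grow with $n$, as they must by the second assertion of Theorem 3.1.

THEOREM 5.1. *Suppose that $\mathrm E|\varepsilon_1|^p<\infty$ and that $(Z_p)$ fails. There are constants $u_0,c,t,\gamma$ and $l_-<l_+$ such that the estimator*

$$T_i(X)=X_i+u_0+c\cos(tX_i-\gamma)$$

*has no $(K,\rho)$-radius on $\mathbb R^n$ for large $n$, whenever $\alpha<1/2$ and $Kl_-+\rho<l_+$.*

PROOF. Lemma 3.3 does not use positivity of $f$. It provides a zero $t$ of $\varphi$, which we may take positive, for which $H_t$ is not constant. As $H_t$ is locally Lipschitz, it has a nonzero derivative at some $u_0$. Let $\gamma=\arg H_t'(u_0)$ and $u(x)=u_0+c\cos(tx-\gamma)$.

Let $\Pi_\pm$ be the laws under which the $\theta_i$ are i.i.d. with density $(1\pm\cos t\vartheta)/B$ on $[0,B]$, where $B=2\pi n^2/t$. Since $\mathrm E\cos t(x-\varepsilon_1)=0$, the two marginal densities of $X_i$ differ by

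$$\frac2B\,\mathrm E\bigl(1_{[0,B]}(x-\varepsilon_1)-1_{[0,B]}(x)\bigr)\cos t(x-\varepsilon_1).$$

This function has $L_1$-norm at most $4\mathrm E|\varepsilon_1|/B$. The two laws of $X$ are therefore at total variation distance $O(1/n)$.

Under $\Pi_\pm$ the variables $|T_i-\theta_i|^p=|u(X_i)+\varepsilon_i|^p$ are i.i.d., and by periodicity their law does not depend on $n$. Their means are

$$l_\pm^p=\frac t{2\pi}\int_0^{2\pi/t}\mathrm E\bigl(1\pm\cos t(x-\varepsilon_1)\bigr)|u(x)+\varepsilon_1|^p\,dx .$$

Consequently, as $c\downarrow0$,

$$l_+^p-l_-^p=\frac t\pi\operatorname{Re}\int_0^{2\pi/t}e^{-\mathrm itx}H_t(u(x))\,dx=c|H_t'(u_0)|+o(c).$$

Fix $c>0$ for which this is positive. Then $L\to l_\pm$ in probability under $\Pi_\pm$.

Let $Kl_-+\rho<l<l_+$. If $R$ satisfied (1.1), then $R>l$ would have probability at least $1-\alpha-o(1)$ under $\Pi_+$ and at most $\alpha+o(1)$ under $\Pi_-$. This contradicts the bound on the total variation distance. □

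For densities that vanish on part of the line there is a second obstruction, unrelated to zeros. Two distant parameters may explain the data exactly equally well.

THEOREM 5.2. *Let $F$ be uniform on a bounded set $S$ of positive measure, and let $c=\frac12(\mathrm E|\varepsilon_1-\varepsilon_2|^p)^{1/p}$. For all large $n$ there is an estimator that has no $(K,c)$-radius on $\mathbb R^n$, for any $K$ and any $\alpha<1/6$.*

PROOF. Draw $\lceil(B/|S|)^n\rceil$ independent uniform points in $[0,B]^n$, and let $\theta$ be one of them, chosen at random. Call a point compatible if it belongs to $X-S^n$.

For fixed $n$ and $B\to\infty$, the set $X-S^n$ lies in the cube with probability tending to 1, and the number of compatible points other than $\theta$ is asymptotically Poisson with mean 1. If there is exactly one, then in the limit its residual is uniform on $S^n$ and independent of $\varepsilon$. Its distance to $\theta$ then tends in probability to $2c$ as $n\to\infty$.

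Since $e^{-1}>1/3$, for large $n$ we can fix $B$ and the points so that, with probability at least $1/3$, there are exactly two compatible points and their distance exceeds $c$. On this event both have posterior probability $1/2$. Let $T$ be the first compatible point in a fixed ordering. If $R\le c$, then $L\le R$ fails for the second point. If $R>c$, then $R\le KL+c$ fails for the first. The average failure probability is thus at least $1/6$. □

For instance, if $S=[0,1]\cup[\sqrt2,\sqrt3]$, then $\varphi$ has no real zeros. Indeed, $t\varphi(t)$ is a multiple of $e^{\mathrm it}-1+e^{\mathrm i\sqrt3t}-e^{\mathrm i\sqrt2t}$. Four unit vectors in the plane sum to zero only if they form two opposite pairs, and for $t\ne0$ each pairing contradicts the rational independence of $1,\sqrt2,\sqrt3$.

Finally, Li's lower bound [15] extends to all the laws of Section 4, by the testing argument of [20], Section 6.

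LEMMA 5.1. *Assume* (4.1) *and let $p=2$. For every $\gamma>0$ there is a $c>0$ such that any confidence sets $\hat C_n$ with coverage at least $1-\alpha$ on $\mathbb R^n$ satisfy*

$$\liminf_{n\to\infty}\inf_{\theta\in\mathbb R^n}\mathrm P_\theta\bigl(\operatorname{diam}(\hat C_n)\ge cn^{-1/4}\bigr)\ge1-2\alpha-\gamma .$$

PROOF. Since $\psi\ne0$, some $\nu_m$ is not concentrated at zero. Normalize it to a probability measure $\nu$. Perturb $\theta$ by i.i.d. variables with law $(1-q)\delta_0+q\nu$, where $q=s/\sqrt n$. The resulting mixture has likelihood ratio $\prod_i(1+qD_0\nu(X_i-\theta_i))$ relative to $\mathrm P_\theta$. Its chi-square distance is at most $\exp(s^2\operatorname{var}D\nu(\varepsilon_1))-1$, so that its total variation distance is at most $\gamma$ for small $s$.

Choose $z_0>0$ with $\nu(|z|>z_0)>0$. The number of perturbations exceeding $z_0$ in absolute value is binomial with mean of order $\sqrt n$. Hence, for some $c>0$, the perturbation has norm at least $cn^{-1/4}$ with probability tending to 1.

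Under the mixture, $\hat C_n$ therefore contains a point at least this far from $\theta$ with probability at least $1-\alpha-o(1)$. Under $\mathrm P_\theta$ this probability is smaller by at most $\gamma$, and $\theta\in\hat C_n$ with probability at least $1-\alpha$. □

## REFERENCES

[1] AVERKAMP, R. and HOUDRÉ, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM Probab. Stat.* **10** 269–276.

[2] AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *Proc. 37th International Conference on Machine Learning*.

[3] BARAUD, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

[4] BARBIER, J. (2019). Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

[5] BARBIER, J. and PANCHENKO, D. (2020). Strong replica symmetry in high-dimensional optimal Bayesian inference. arXiv:2005.03115.

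[6] BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

[7] BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

[8] CHEN, H.-B. and ISSA, V. (2025). Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

[9] FATHI, M., GOLDSTEIN, L., REINERT, G. and SAUMARD, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50** 2737–2766.

[10] GASTPAR, M., NACHUM, I., SHAFER, J. and WEINBERGER, T. (2024). Which algorithms have tight generalization bounds? Preprint.

[11] GEL'FAND, I. M. and SHILOV, G. E. (1964). *Generalized Functions* **1**. Academic Press, New York.

[12] HALGREEN, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47** 13–17.

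[13] STEUTEL, F. W. and VAN HARN, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker, New York.

[14] LEINER, J., DUAN, B., WASSERMAN, L. and RAMDAS, A. (2025). Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* **120** 135–146.

[15] LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[16] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** 385–403.

[17] OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

[18] POLLARD, H. (1953). The harmonic analysis of bounded functions. *Duke Math. J.* **20** 499–512.

[19] RAPHAN, M. and SIMONCELLI, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.* **23** 374–420.

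[20] ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

[21] RUDIN, W. (1976). $L^p$-isometries and equimeasurability. *Indiana Univ. Math. J.* **25** 215–228.

[22] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
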